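\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\USet}{\mathbb{U}}
\newcommand{\VSet}{\mathbb{V}}
\newcommand{\CD}{{}^C\! D^\alpha}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{Value of a Zero-Sum Differential Game with Fractional Dynamics:\\ a Short Proof via Comparison of Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a finite-horizon zero-sum game for a system with the Caputo derivative of an order $\alpha \in (0,1)$.
The control sets are compact, and the quality index is a continuous functional of the motion.
The right-hand side is continuous, locally Lipschitz in the state, of at most linear growth, and satisfies the Isaacs condition.
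Gomoyunov proved that this game has a value, that the value is the limit of the values of approximating games of a retarded type, and that control procedures using the approximating system as a guide guarantee it with any accuracy.
We give a short self-contained proof of all three assertions.
The original and approximating systems are written as one Volterra equation with two kernels at $L^1$-distance $O(h^\alpha)$, where $h$ is the approximation step.
One Gronwall estimate then reduces the first two assertions to the classical retarded case, whose proof is included.
The third follows from a maximum principle for fractional differences.
\end{abstract}

\section{Introduction}

This paper concerns zero-sum differential games (see, e.g., \cite{ES,KK,KS}) in systems with a Caputo fractional derivative (see, e.g., \cite{SKM} for fractional calculus).
Its purpose is to simplify the proof of the main theorem of Gomoyunov \cite{G20}.
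That theorem states that the game has a value, identifies the value as a limit of values of games of a retarded type, and establishes the optimality of certain control procedures with a guide.

In \cite{G20}, all three assertions are derived from the control procedures.
The players' procedures are run against each other to show that the approximate values form a Cauchy family, and the limit is then identified with the lower and upper values.
The argument rests on the mutual aiming theorem of \cite{G19a}, which has two main ingredients.
One is a representation of fractional differences through an integrable approximate identity \cite[Lemma~20.1]{SKM}.
The other is an inequality for the fractional derivative of a Lyapunov function along non-smooth motions, proved in \cite{G18} by smoothing and weak compactness.

Later works treat the game without retarded approximations, by extremal shift in the fractional system itself \cite{G19b} or through path-dependent Hamilton--Jacobi equations (see \cite{G21,G24} and the survey \cite{GL}).
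For instance, \cite{G24} covers more general Volterra dynamics.
It assumes a local Lipschitz condition on the quality index and uses a uniqueness theorem for viscosity solutions based on a special Lyapunov--Krasovskii functional.
We know of no other proof of the assertions of \cite{G20} on the approximating games and the guide.

Our proof is based on two observations.
First, the approximating system is the original Volterra equation with the power kernel replaced by a step function.
Hence \emph{equal} controls produce uniformly close motions (Lemma~\ref{lem_same}).
The two games have the same non-anticipative strategies, so the existence of the value and the convergence pass from the retarded games at once, with no guide or aiming between the systems.
Second, a fractional difference of order $\alpha$ turns convolution with the step kernel into a plain average over one step.
Evaluating this identity at a single maximum point gives the proximity estimate for the guide (Lemma~\ref{lem_max}).
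Thus both ingredients named above become unnecessary.
The assumptions and the control procedures are those of \cite{G20}, and we obtain in addition a convergence rate for the values.

The individual tools are known.
The approximating system and the aiming rule come from \cite{G19a}.
The solvability of the retarded game (Lemma~\ref{lem_retarded}) is classical \cite{L00,O71} and is used in \cite{G20} without proof.
We include a proof, which combines dynamic programming as in \cite{ES} with Krasovskii's extremal shift to accompanying points \cite{KK,L00}; see \cite{MO} for a related short argument for ordinary differential equations.
Generating functions and gamma function bounds for the Gr\"unwald--Letnikov weights are standard in numerical analysis (see, e.g., \cite{LLZ,Lub}).
For maximum principles for fractional differences, see \cite{ALT}, and for contractivity of fractional schemes under one-sided Lipschitz conditions, see \cite{WXZ}.
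No result of these works is assumed below.

Sect.~\ref{sec_not} introduces the kernels.
Sect.~\ref{sec_game} describes the original game, and Sect.~\ref{sec_approx} the approximating one.
The control procedures are studied in Sect.~\ref{sec_guide}.
The theorem is stated and proved in Sect.~\ref{sec_value}, and Sect.~\ref{sec_concl} concludes.

\section{Notations and Definitions}
\label{sec_not}

Fix $\alpha \in (0,1)$, $n \in \mathbb{N}$, and $\vartheta > 0$, and put $H = 4/\alpha$.
After a shift of time, the game interval is $[0,\vartheta]$.
We write $B(R)$ for the closed Euclidean ball in $\R^n$ of radius $R$ about the origin.
The spaces $C$ and $L^\infty$ of functions $[0,\vartheta] \to \R^n$ carry the norm $\|\cdot\|_\infty$.
The restriction of a continuous function $y$ to $[0,t]$ is $y_t$, and $\|y\|_t = \max_{\tau \in [0,t]} \|y(\tau)\|$.
For $K > 0$, the set
\[
 D(K) = \big\{x \in C : \|x\|_\infty \leq K, \ \|x(t) - x(t')\| \leq K |t - t'|^\alpha \text{ for all } t, t' \big\}
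\]
is compact.
A \emph{modulus} is a non-decreasing function $\omega: [0,\infty) \to [0,\infty)$ with $\omega(\delta) \to 0$ as $\delta \downarrow 0$.

Let $(k * \varphi)(t) = \int_0^t k(t - \tau) \varphi(\tau)\, d\tau$.
The Riemann--Liouville integral $I^\beta$ is convolution with $s^{\beta - 1}/\Gamma(\beta)$, and the Caputo derivative is $\CD x = \frac{d}{dt} I^{1 - \alpha}(x - x(0))$.
By Fubini's theorem and the beta integral, if $x = w_0 + I^\alpha \varphi$ with $\varphi \in L^\infty$, then
\begin{equation} \label{semigroup}
 \big(I^{1 - \alpha}(x - w_0)\big)(t) = \int_0^t \varphi(\tau)\, d\tau, \qquad \CD x = \varphi \ \text{ a.e.}
\end{equation}

For $h > 0$, the fractional difference of order $\beta$ is
\[
 (\Delta_h^\beta y)(t) = \sum_{i \geq 0} (-1)^i \binom{\beta}{i} y(t - ih).
\]
Here and below, functions are taken to be zero at negative times, so the sum is finite.
Its coefficients are those of the series $(1 - \xi)^\beta$, and therefore $\Delta_h^\alpha \Delta_h^{1 - \alpha} = \Delta_h^1$.
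For $\beta \in (0,1)$, we have
\begin{equation} \label{binomial}
 (1 - \xi)^\beta = 1 - \sum_{i \geq 1} b_i \xi^i \quad (0 \leq \xi \leq 1), \qquad b_i = b_i(\beta) > 0, \qquad \sum_{i \geq 1} b_i = 1.
\end{equation}

Let $a_m = \Gamma(m + \alpha)/(\Gamma(\alpha)\, m!)$, $m \geq 0$, be the coefficients of $(1 - \xi)^{-\alpha}$.
Define the kernels
\[
 k_0(s) = \frac{s^{\alpha - 1}}{\Gamma(\alpha)}, \qquad
 k_h(s) = h^{\alpha - 1} a_m \quad \text{for } s \in [mh, (m + 1)h), \ h > 0.
\]
They are positive and, since $a_{m+1}/a_m = (m + \alpha)/(m + 1)$, non-increasing.

\begin{proposition} \label{prop_kernels}
Let $\varphi \in L^\infty$ and $y(t) = \int_0^t \varphi(\tau)\, d\tau$. For $h > 0$,
\begin{equation} \label{identities}
 h^{\alpha - 1} \Delta_h^{1 - \alpha} y = k_h * \varphi, \qquad
 h^{-\alpha} \big(\Delta_h^\alpha (k_h * \varphi)\big)(t) = \frac{1}{h} \int_{t - h}^t \varphi(\tau)\, d\tau.
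\end{equation}
For $h \geq 0$, we have $k_h(s) \leq 2 s^{\alpha - 1}$ and
\begin{align}
 \|k_h * \varphi - k_0 * \varphi\|_\infty &\leq H \|\varphi\|_\infty h^\alpha, \label{close} \\
 \|(k_h * \varphi)(t) - (k_h * \varphi)(t')\| &\leq H \|\varphi\|_\infty |t - t'|^\alpha, \quad t, t' \in [0,\vartheta]. \label{holder}
\end{align}
\end{proposition}

\begin{proof}
In $(\Delta_h^{1 - \alpha} y)(t)$, the value $\varphi(\tau)$ is integrated against the sum of the coefficients of $(1 - \xi)^{1 - \alpha}$ with indices $i \leq (t - \tau)/h$.
These partial sums are the coefficients of $(1 - \xi)^{-\alpha}$, which gives the first identity.
Applying $h^{-\alpha} \Delta_h^\alpha$ to it gives the second.

For $m \geq 1$, log-convexity of $\Gamma$ yields
\[
 \Gamma(m + \alpha) \leq \Gamma(m)^{1 - \alpha} \Gamma(m + 1)^\alpha, \qquad
 \Gamma(m + 1) \leq \Gamma(m + \alpha)^\alpha \Gamma(m + 1 + \alpha)^{1 - \alpha},
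\]
and hence Gautschi's inequality $(m + 1)^{\alpha - 1} \leq \Gamma(\alpha) a_m \leq m^{\alpha - 1}$.
So, on $[mh, (m + 1)h)$, both $k_h$ and $k_0$ lie between $k_0((m + 1)h)$ and $k_0(mh)$.
In particular, $k_h(s) \leq k_0(s/2)$ for $s \geq h$, while $k_h(s) = h^{\alpha - 1}$ for $s < h$.
As $\Gamma(\alpha) \geq 1$, we get $k_h(s) \leq 2 s^{\alpha - 1}$.
Summing over $m \geq 1$ by telescoping, we also get
\[
 \int_0^\infty |k_h - k_0|\, ds \leq \int_0^h (k_h + k_0)\, ds + h k_0(h) \leq H h^\alpha,
\]
which proves \eqref{close}.
Finally, for $d = t - t' > 0$, monotonicity of $k_h$ bounds the left-hand side of \eqref{holder} by $\|\varphi\|_\infty$ times
\[
 \int_0^d k_h(s)\, ds + \int_0^{t'} \big(k_h(s) - k_h(s + d)\big)\, ds \leq 2 \int_0^d k_h(s)\, ds \leq H d^\alpha. \qedhere
\]
\end{proof}

We also need a Gronwall inequality that is uniform in $h \geq 0$.
Given $\ell > 0$, put $N_\ell = (4 \ell \Gamma(\alpha))^{1/\alpha}$.
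Then $\ell \int_0^\infty k_h(s) e^{-N_\ell s} ds \leq 1/2$.
So the operator $g \mapsto \ell k_h * g$ has norm at most $1/2$ in Bielecki's weighted norm $\operatorname{ess\,sup}_t e^{-N_\ell t} |g(t)|$.
Consequently, for a constant $a \geq 0$ and a bounded measurable $g \geq 0$ on $[0,t] \subset [0,\vartheta]$,
\begin{equation} \label{gronwall}
 g \leq a + \ell k_h * g \ \text{ a.e.} \quad \Longrightarrow \quad g \leq 2 a e^{N_\ell \vartheta} \ \text{ a.e.}
\end{equation}

\section{Differential Game with Fractional Dynamics}
\label{sec_game}

\subsection{System and Quality Index}

Let $\USet$ and $\VSet$ be non-empty compact subsets of Euclidean spaces.
The game is given by
\begin{equation} \label{game}
 (\CD x)(t) = f(t, x(t), u(t), v(t)), \quad u(t) \in \USet, \quad v(t) \in \VSet; \qquad \gamma = \sigma(x).
\end{equation}
The first player chooses $u$ to minimize $\gamma$, and the second chooses $v$ to maximize it.
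Throughout, we assume the conditions of \cite{G20}:
\begin{description}
 \item[$(A.1)$] $f: [0,\vartheta] \times \R^n \times \USet \times \VSet \to \R^n$ is continuous.
 \item[$(A.2)$] On each ball $B(R)$, $f$ is Lipschitz in $x$ with a constant $\lambda(R) > 0$ independent of $t, u, v$.
 \item[$(A.3)$] $\|f(t,x,u,v)\| \leq c (1 + \|x\|)$ for some constant $c > 0$.
 \item[$(A.4)$] $\min_{u} \max_{v} \langle s, f(t,x,u,v) \rangle = \max_{v} \min_{u} \langle s, f(t,x,u,v) \rangle$ for all $t \in [0,\vartheta]$ and $x, s \in \R^n$.
 \item[$(A.5)$] $\sigma: C \to \R$ is continuous.
\end{description}
We call $u \in \USet$ \emph{minimax} for $(t,x,s)$ if it attains the outer minimum in $(A.4)$, and $v \in \VSet$ \emph{maximin} for $(t,x,s)$ if it attains the outer maximum.
Condition $(A.4)$ is used only through the following standard inequality (cf.\ \cite{KS}).

\begin{proposition} \label{prop_aim}
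For each $K > 0$, there is a modulus $\omega_K$ with the following property.
Let $x, x' \in D(K)$, $s \in D(2K)$, and $0 \leq \tau \leq t \leq \vartheta$.
Let $u$ be minimax for $(\tau, x(\tau), s(\tau))$ and $q$ be maximin for $(\tau, x'(\tau), s(\tau))$.
Then, for all $p \in \USet$ and $v \in \VSet$,
\[
 \big\langle s(t), f(t,x(t),u,v) - f(t,x'(t),p,q) \big\rangle - \lambda(K) \|s(t)\| \|x(t) - x'(t)\| \leq \omega_K(t - \tau).
\]
\end{proposition}

\begin{proof}
Let $\mathcal{H}(t,x,s)$ be the common value in $(A.4)$.
At $t = \tau$, the scalar product is at most $\mathcal{H}(\tau,x(\tau),s(\tau)) - \mathcal{H}(\tau,x'(\tau),s(\tau))$, so the left-hand side is non-positive by $(A.2)$.
For fixed $u,v,p,q$, the left-hand side has a modulus of continuity in $t$ depending only on $K$, because $f$ is bounded and uniformly continuous on $[0,\vartheta] \times B(K) \times \USet \times \VSet$.
\end{proof}

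\subsection{Admissible Positions and Motions}

Fix $R_0 > 0$.
The set $G_*$ of admissible positions consists of the pairs $(t_*, w_*)$ with $t_* \in [0,\vartheta]$ and $w_* = w_0 + I^\alpha \varphi_*$ on $[0,t_*]$, where $w_0 \in B(R_0)$, $\varphi_*$ is measurable and essentially bounded, and
\[
 \|\varphi_*(t)\| \leq c (1 + \|w_*(t)\|) \quad \text{for a.e. } t \in [0,t_*].
\]
By \eqref{semigroup}, the position determines $w_0 = w_*(0)$ and $\varphi_* = \CD w_*$.

Let $\mathcal{U}(t_*)$ and $\mathcal{V}(t_*)$ be the sets of measurable controls $[t_*,\vartheta) \to \USet$ and $[t_*,\vartheta) \to \VSet$.
The motion generated from $(t_*,w_*)$ by controls $u, v$ is the function $x \in w_0 + I^\alpha(L^\infty)$ that extends $w_*$ and satisfies the equation in \eqref{game} a.e.\ on $[t_*,\vartheta]$.
By \eqref{semigroup}, this is the case $h = 0$ of the following equation for $\varphi \in L^\infty$:
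\begin{equation} \label{volterra}
 x = w_0 + k_h * \varphi, \qquad
 \varphi(t) = \begin{cases} \varphi_*(t) & \text{for a.e. } t \in [0,t_*], \\ f(t,x(t),u(t),v(t)) & \text{for a.e. } t \in [t_*,\vartheta]. \end{cases}
\end{equation}

\begin{proposition} \label{prop_motions}
For all $h \geq 0$, $w_0 \in B(R_0)$, $t_* \in [0,\vartheta]$, essentially bounded measurable $\varphi_*$, and controls $u, v$, equation \eqref{volterra} has a unique solution.
Its restriction to $[0,t]$ depends only on the controls before time $t$.
There is $M > 0$ such that $\|\varphi\|_\infty \leq M$ for all $h \geq 0$, all controls, and all data $(t_*, w_0, \varphi_*)$ that come from a position in $G_*$.
\end{proposition}

\begin{proof}
Let $\|\varphi_*(t)\| \leq L$ a.e.
Every solution satisfies $\|\varphi\| \leq L + c(1 + R_0) + c k_h * \|\varphi\|$ a.e.
By \eqref{gronwall} and \eqref{holder}, $\|\varphi\|_\infty \leq M_L$ and $\|x\|_\infty \leq R_L$ with constants depending only on $L$.
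The same bounds hold if $f(t,x,u,v)$ is replaced by $f(t,\pi(x),u,v)$, where $\pi$ is the projection onto $B(R_L)$.
So this replacement does not change the set of solutions.
After it, the right-hand side of the equation for $\varphi$ is a contraction of $L^\infty$ in the weighted norm with $\ell = \lambda(R_L)$.
This gives existence and uniqueness, both on $[0,\vartheta]$ and on each $[0,t]$.
For a position in $G_*$, we have $\|\varphi_*\| \leq c(1 + R_0) + c k_0 * \|\varphi_*\|$, so by \eqref{gronwall} a single $L$ serves all such positions.
\end{proof}

Put $K_0 = R_0 + H M (1 + \vartheta^\alpha)$ and $\lambda_0 = \lambda(K_0)$.
By \eqref{holder}, for positions in $G_*$ and all $h \geq 0$, the function $x$ in \eqref{volterra} lies in $D(K_0)$.
Let $\mu$ be a modulus of continuity of $\sigma$ on $D(K_0)$.

\subsection{Non-anticipative Strategies and the Game Value}

A map $\mathbf{a}: \mathcal{V}(t_*) \to \mathcal{U}(t_*)$ or $\mathbf{b}: \mathcal{U}(t_*) \to \mathcal{V}(t_*)$ is a \emph{non-anticipative strategy} if, for each $t$, controls that agree a.e.\ on $[t_*,t]$ have images that agree a.e.\ on $[t_*,t]$.
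Let $\gamma(u,v)$ be the quality index of the motion generated from $(t_*,w_*) \in G_*$ by $u, v$.
The lower and upper values are
\begin{equation} \label{values}
 \rho^-(t_*,w_*) = \inf_{\mathbf{a}} \sup_{v} \gamma(\mathbf{a}(v), v), \qquad
 \rho^+(t_*,w_*) = \sup_{\mathbf{b}} \inf_{u} \gamma(u, \mathbf{b}(u)).
\end{equation}
When they are equal, their common value $\rho(t_*,w_*)$ is the value of the game.
For $t_* = \vartheta$, there is nothing to choose, and both equal $\sigma(w_*)$.

\section{Approximating Differential Game}
\label{sec_approx}

\subsection{Approximating System and Quality Index}

For $h > 0$ and $w_0 \in B(R_0)$, write $Xy = w_0 + h^{\alpha - 1} \Delta_h^{1 - \alpha} y$.
The approximating game of \cite{G20} is
\begin{equation} \label{game_h}
 \dot{y}(t) = f\big(t, (Xy)(t), p(t), q(t)\big), \quad p(t) \in \USet, \quad q(t) \in \VSet; \qquad \gamma_h = \sigma(Xy).
\end{equation}
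Its motions are Lipschitz functions that extend a given Lipschitz history $r_*$ on $[0,t_*]$ with $r_*(0) = 0$.
By \eqref{identities}, the equation in \eqref{game_h} is exactly \eqref{volterra} with $\varphi = \dot{y}$, $\varphi_* = \dot{r}_*$, $x = Xy$, and controls $p, q$.
So the motions exist and are unique.
By \eqref{binomial},
\begin{equation} \label{X_lip}
 \|(Xy)(t) - (Xy')(t)\| \leq 2 h^{\alpha - 1} \|y - y'\|_t.
\end{equation}
A position $(t_*,w_*) \in G_*$ corresponds to the data
\begin{equation} \label{data}
 w_0 = w_*(0), \qquad r_*(t) = \big(I^{1 - \alpha}(w_* - w_0)\big)(t) = \int_0^t \varphi_*(\tau)\, d\tau, \quad t \in [0,t_*].
\end{equation}

\begin{lemma} \label{lem_same}
There is $C_1 > 0$ such that, for all $h > 0$ and $(t_*,w_*) \in G_*$, the motion $x$ of \eqref{game} and the motion $y$ of \eqref{game_h}, \eqref{data} generated by the same pair of controls satisfy $\|x - Xy\|_\infty \leq C_1 h^\alpha$.
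\end{lemma}

\begin{proof}
With $\varphi = \CD x$, we have $x - Xy = (k_0 - k_h) * \varphi + k_h * (\varphi - \dot{y})$.
Also, $\|\varphi - \dot{y}\| \leq \lambda_0 \|x - Xy\|$ a.e., the left-hand side being zero on $[0,t_*]$.
By \eqref{close},
\[
 \|x - Xy\| \leq H M h^\alpha + \lambda_0 k_h * \|x - Xy\|,
\]
and \eqref{gronwall} applies.
\end{proof}

Fix any constant $c_h$ that bounds $\|\varphi_*\|$ a.e.\ for all positions in $G_*$ and satisfies
$\|f(t,(Xy)(t),p,q)\| \leq c_h (1 + \|y\|_t)$ for all arguments and all $w_0 \in B(R_0)$.
For example, one can take $c_h = \max\{M, c(1 + R_0), 2 c h^{\alpha - 1}\}$.
The set $G_h^0$ of admissible positions of \eqref{game_h} consists of the pairs $(t,r)$, where $r$ is Lipschitz on $[0,t]$, $r(0) = 0$, and $\|\dot{r}(\tau)\| \leq c_h (1 + \|r\|_\tau)$ a.e.

This set contains the positions \eqref{data}, and motions starting in it stay in it.
By the usual Gronwall lemma, all its histories have the Lipschitz constant $c_h e^{c_h \vartheta}$.
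The defining inequality, integrated over arbitrary intervals, is preserved under uniform limits.
Hence each section $\{r : (t,r) \in G_h^0\}$ is compact.
The lower and upper values of \eqref{game_h} at $(t_*,r_*) \in G_h^0$ are defined by \eqref{values} with $\gamma_h$ in place of $\gamma$.

\subsection{The Value and Optimal Positional Strategies}

Positional strategies are arbitrary maps $P: G_h^0 \times (0,\infty) \to \USet$ and $Q: G_h^0 \times (0,\infty) \to \VSet$, which may depend on $w_0$ and $h$.
Let $\varepsilon > 0$, and let $\Delta = \{t_* = \tau_1 < \dots < \tau_{J + 1} = \vartheta\}$ be a partition with the largest step $\diam(\Delta)$.
The control law $\{P, \varepsilon, \Delta\}$ applies $p(t) = P(\tau_j, y_{\tau_j}, \varepsilon)$ on $[\tau_j, \tau_{j+1})$.
The law $\{Q, \varepsilon, \Delta\}$ forms $q$ in the same way.

\begin{lemma} \label{lem_retarded}
Let $h > 0$.
For every $w_0 \in B(R_0)$, the game \eqref{game_h} has a value $\rho_{w_0,h}$ on $G_h^0$.
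Moreover, there are positional strategies $P$, $Q$ that are \emph{uniformly optimal} in the following sense.
For every $\zeta > 0$, there are $\varepsilon_1(h,\zeta) > 0$ and $\delta_1(\varepsilon,h,\zeta) > 0$ such that, for all $w_0 \in B(R_0)$, $(t_*,r_*) \in G_h^0$, $0 < \varepsilon \leq \varepsilon_1$, and $\diam(\Delta) \leq \delta_1$,
\begin{align*}
 \{P,\varepsilon,\Delta\} &\text{ ensures } \gamma_h \leq \rho_{w_0,h}(t_*,r_*) + \zeta \text{ against every } q \in \mathcal{V}(t_*), \\
 \{Q,\varepsilon,\Delta\} &\text{ ensures } \gamma_h \geq \rho_{w_0,h}(t_*,r_*) - \zeta \text{ against every } p \in \mathcal{U}(t_*).
\end{align*}
\end{lemma}

\begin{proof}
Using \eqref{holder}, choose $K$ such that $y, Xy \in D(K)$ for all motions $y$ starting in $G_h^0$, and put $\Lambda = 2 h^{\alpha - 1} \lambda(K)$.
By $(A.5)$ and \eqref{X_lip}, there is a modulus $\nu$ with $|\sigma(Xy) - \sigma(Xy')| \leq \nu(\|y - y'\|_\infty)$ for such motions.
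We take $K$, $\Lambda$, and $\nu$ independent of $w_0$.

Let $W$ be the upper value, so that $W(\vartheta,y) = \sigma(Xy)$.
By \eqref{X_lip} and the usual Gronwall lemma, motions from $(t,r)$ and $(t,r')$ with equal controls differ by at most $e^{\Lambda \vartheta} \|r - r'\|_t$.
Hence $W(t,\cdot)$ is continuous.

\emph{Step 1: stability.}
Let $y[p,q]$ denote the motion from $(t,r) \in G_h^0$.
For $t' \in (t,\vartheta]$ and constant controls $p^\circ \in \USet$, $q^\circ \in \VSet$, we claim that
\begin{equation} \label{stability}
 \inf_{p \in \mathcal{U}(t)} W\big(t', y[p,q^\circ]_{t'}\big) \leq W(t,r) \leq \sup_{q \in \mathcal{V}(t)} W\big(t', y[p^\circ,q]_{t'}\big).
\end{equation}
Let $\eta > 0$.
The second player can apply $q^\circ$ until $t'$ and then use an $\eta$-optimal strategy for the position reached.
This is a non-anticipative strategy that secures the left-hand side minus $\eta$.
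Next, take an $\eta$-optimal strategy $\mathbf{b}$ at $(t,r)$, and apply it to the controls that equal $p^\circ$ on $[t,t')$.
Its reply $q$ on $[t,t')$ is a.e.\ the same for all of them.
Its replies on $[t',\vartheta)$ define a non-anticipative strategy at $(t', y[p^\circ,q]_{t'})$ that secures $W(t,r) - \eta$.
Letting $\eta \downarrow 0$ gives both inequalities.

\emph{Step 2: extremal shift.}
Put $d(t) = \varepsilon e^{(2\Lambda + 1)t}$ and
\begin{equation} \label{W_eps}
 W_\varepsilon(t,r) = \min \big\{ W(t,r') : (t,r') \in G_h^0, \ \|r - r'\|_t^2 \leq d(t) \big\}.
\end{equation}
Select a minimizer $r'$, and let $P(t,r,\varepsilon)$ be minimax for $(t, (Xr)(t), r(t) - r'(t))$.
Choose $\delta_1 > 0$ with $2 \omega_K(\delta_1) \leq \varepsilon$.
Let $y$ be any motion generated by $\{P,\varepsilon,\Delta\}$, where $\diam(\Delta) \leq \delta_1$.

Fix $j$, and let $r'$ be the minimizer selected at $(\tau_j, y_{\tau_j})$.
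Let $q^\circ$ be maximin for the triple $(\tau_j, (Xr')(\tau_j), y(\tau_j) - r'(\tau_j))$.
Let $y'$ be the motion from $(\tau_j, r')$ generated by $q^\circ$ and an arbitrary $p' \in \mathcal{U}(\tau_j)$, and put $m(t) = \|y - y'\|_t^2$.
Proposition~\ref{prop_aim} with $(x,x',s) = (Xy, Xy', y - y')$, together with \eqref{X_lip}, gives
$\frac{d}{dt} \|y(t) - y'(t)\|^2 \leq 2 \Lambda m(t) + \varepsilon$ a.e.\ on $[\tau_j, \tau_{j+1}]$.
Since $m(\tau_j) \leq d(\tau_j)$, on this interval we have
\[
 m(t) \leq d(\tau_j) + \int_{\tau_j}^t \big(2 \Lambda m(\tau) + \varepsilon\big)\, d\tau.
\]
As $\dot{d} \geq 2 \Lambda d + \varepsilon$, Gronwall's lemma gives $m(\tau_{j+1}) \leq d(\tau_{j+1})$ for every $p'$.
Thus, by \eqref{stability},
\[
 W_\varepsilon(\tau_{j+1}, y_{\tau_{j+1}}) \leq \inf_{p'} W(\tau_{j+1}, y'_{\tau_{j+1}}) \leq W(\tau_j, r') = W_\varepsilon(\tau_j, y_{\tau_j}).
\]
Therefore $W_\varepsilon(\vartheta,y) \leq W_\varepsilon(t_*,r_*) \leq W(t_*,r_*)$, and so
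\[
 \sigma(Xy) \leq W(t_*,r_*) + \nu\big(d(\vartheta)^{1/2}\big).
\]
Choose $\varepsilon_1$ so that the last term is at most $\zeta$ for $\varepsilon \leq \varepsilon_1$.

For the second player, replace the minimum in \eqref{W_eps} by a maximum, and let $Q(t,r,\varepsilon)$ be maximin for $(t,(Xr)(t), r'(t) - r(t))$.
Now drive $y'$ by an arbitrary $q'$ and a constant $p^\circ$ that is minimax for $(\tau_j,(Xr')(\tau_j), r'(\tau_j) - y(\tau_j))$.
Proposition~\ref{prop_aim} with $(x,x',s) = (Xy', Xy, y' - y)$ gives the same bound on $m$.
By the right inequality in \eqref{stability}, the maximum does not decrease from one node to the next.
Hence $\sigma(Xy) \geq W(t_*,r_*) - \zeta$.

\emph{Step 3: the lower value.}
The law $\{P,\varepsilon,\Delta\}$ defines a non-anticipative map $q \mapsto p$, so the lower value is at most $W(t_*,r_*) + \zeta$.
Conversely, any non-anticipative $\mathbf{a}$ can be played against $\{Q,\varepsilon,\Delta\}$.
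Indeed, $q$ on $[t_*,\tau_j)$ determines $\mathbf{a}(q)$ a.e.\ on that interval, hence $y_{\tau_j}$, hence $q$ on $[\tau_j,\tau_{j+1})$.
The control $q$ built by this induction satisfies $\gamma_h(\mathbf{a}(q),q) \geq W(t_*,r_*) - \zeta$.
Since $\zeta$ is arbitrary, the lower value equals $W$.
\end{proof}

For $(t_*,w_*) \in G_*$, we write $\widehat{\rho}_h(t_*,w_*) = \rho_{w_0,h}(t_*,r_*)$, with $w_0$ and $r_*$ given by \eqref{data}.

\section{Players' Control Procedures with a Guide}
\label{sec_guide}

\subsection{Description of the Procedures}

For each $h > 0$, fix \emph{any} strategies $P$, $Q$ that are uniformly optimal in the sense of Lemma~\ref{lem_retarded}.
Let $(t_*,w_*) \in G_*$, $h > 0$, $\varepsilon > 0$, and a partition $\Delta$ be given.
Alongside the motion $x$ of \eqref{game}, a player runs a motion $y$ of \eqref{game_h}, \eqref{data}, called the guide, and chooses both of its controls.
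Put $x' = Xy$ and $s = x - x'$.
The two procedures of \cite{G20} apply the following constant controls on $[\tau_j, \tau_{j+1})$.
\begin{description}
 \item[Procedure $U$ (first player).] The control $u$ is minimax for $(\tau_j, x(\tau_j), s(\tau_j))$, the control $q$ is maximin for $(\tau_j, x'(\tau_j), s(\tau_j))$, and $p = P(\tau_j, y_{\tau_j}, \varepsilon)$.
 \item[Procedure $V$ (second player).] The control $v$ is maximin for $(\tau_j, x(\tau_j), -s(\tau_j))$, the control $p$ is minimax for $(\tau_j, x'(\tau_j), -s(\tau_j))$, and $q = Q(\tau_j, y_{\tau_j}, \varepsilon)$.
\end{description}
Ties may be broken by any rule.

Put $\varphi = \CD x$ and $\varphi' = \dot{y}$.
Under either procedure, for any control of the opponent,
\begin{equation} \label{one_sided}
 \langle s(t), \varphi(t) - \varphi'(t) \rangle \leq \lambda_0 \|s(t)\|^2 + \eta \quad \text{for a.e. } t \in [0,\vartheta],
\end{equation}
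where $\eta = \omega_{K_0}(\diam(\Delta))$.
On $[0,t_*]$, this holds because $\varphi = \varphi'$.
On $[t_*,\vartheta]$, it is Proposition~\ref{prop_aim}, applied to $(x,x',s)$ for $U$ and to $(x',x,-s)$ for $V$.

\subsection{Proximity of the Motions}

\begin{lemma} \label{lem_max}
There are $h_0 > 0$ and $C_2 > 0$ with the following property.
Let $h \in (0,h_0]$, $\eta \geq 0$, $\|\varphi\|_\infty \leq M$, and $\|\varphi'\|_\infty \leq M$.
If $s = k_0 * \varphi - k_h * \varphi'$ satisfies \eqref{one_sided}, then
\[
 \|s\|_\infty \leq C_2 (\eta + h^\alpha)^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $N = 2 (\lambda_0 + 1)^{1/\alpha}$ and $h_0 = 1/N$.
For $h \leq h_0$, we have $1 - e^{-Nh} \geq Nh/2$, and so
\begin{equation} \label{N}
 h^{-\alpha} (1 - e^{-Nh})^\alpha \geq \lambda_0 + 1.
\end{equation}
Let $\psi = \varphi - \varphi'$ and $z = k_h * \psi$.
By \eqref{close}, $\|s - z\|_\infty \leq H M h^\alpha$.
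By \eqref{holder}, both $s$ and $z$ are bounded by $2 H M \vartheta^\alpha$, and $\|s(\tau) - z(t)\| \leq 3 H M h^\alpha$ for $t, \tau \in [0,\vartheta]$ with $|t - \tau| \leq h$.
Writing \eqref{one_sided} at time $\tau$ and replacing $s(\tau)$ by $z(t)$, we obtain, for every $t \in [0,\vartheta]$,
\begin{equation} \label{frozen}
 \langle z(t), \psi(\tau) \rangle \leq \lambda_0 \|z(t)\|^2 + \eta + C_3 h^\alpha \quad \text{for a.e. } \tau \in [t - h, t],
\end{equation}
where $C_3 = 6 H M^2 (1 + 2 \lambda_0 H \vartheta^\alpha)$.
For $\tau < 0$, this is trivial, since $\psi(\tau) = 0$.

Now let $t$ maximize $e^{-Nt} \|z(t)\|$ on $[0,\vartheta]$.
Then $\|z(t - ih)\| \leq e^{-Nih} \|z(t)\|$ for all $i \geq 1$.
By \eqref{binomial} with $\beta = \alpha$,
\[
 \big\langle z(t), (\Delta_h^\alpha z)(t) \big\rangle \geq \Big(1 - \sum_{i \geq 1} b_i e^{-Nih}\Big) \|z(t)\|^2 = (1 - e^{-Nh})^\alpha \|z(t)\|^2.
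\]
Combining this with \eqref{N}, the second identity in \eqref{identities}, and \eqref{frozen}, we get
\[
 (\lambda_0 + 1) \|z(t)\|^2 \leq \frac{1}{h} \int_{t - h}^t \langle z(t), \psi(\tau) \rangle\, d\tau \leq \lambda_0 \|z(t)\|^2 + \eta + C_3 h^\alpha.
\]
Thus $\|z(t)\|^2 \leq \eta + C_3 h^\alpha$.
By the choice of $t$,
\[
 \|s\|_\infty \leq e^{N\vartheta} (\eta + C_3 h^\alpha)^{1/2} + H M h^\alpha.
\]
Since $h \leq 1$, the lemma follows.
\end{proof}

\section{Value of the Game}
\label{sec_value}

The following is \cite[Theorem~1]{G20}, supplemented by the estimate \eqref{rate}.

\begin{theorem} \label{thm}
Assume $(A.1)$--$(A.5)$.
\begin{enumerate}
 \item The game \eqref{game} has a value $\rho(t_*,w_*)$ at every position $(t_*,w_*) \in G_*$.
 \item The values $\widehat{\rho}_h$ of the approximating games converge to $\rho$ as $h \downarrow 0$, uniformly on $G_*$. More precisely, with $\mu$ a modulus of continuity of $\sigma$ on $D(K_0)$,
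 \begin{equation} \label{rate}
  |\widehat{\rho}_h(t_*,w_*) - \rho(t_*,w_*)| \leq \mu(C_1 h^\alpha), \qquad h > 0, \quad (t_*,w_*) \in G_*.
 \end{equation}
 \item For every $\zeta > 0$, there are $h_* > 0$, $\varepsilon_*(h) > 0$, and $\delta_*(\varepsilon,h) > 0$ such that, whenever $(t_*,w_*) \in G_*$, $0 < h \leq h_*$, $0 < \varepsilon \leq \varepsilon_*(h)$, and $\diam(\Delta) \leq \delta_*(\varepsilon,h)$,
 \begin{align*}
  \text{procedure } U &\text{ ensures } \gamma \leq \rho(t_*,w_*) + \zeta \text{ against every } v \in \mathcal{V}(t_*), \\
  \text{procedure } V &\text{ ensures } \gamma \geq \rho(t_*,w_*) - \zeta \text{ against every } u \in \mathcal{U}(t_*).
 \end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a position in $G_*$ and omit it from the notation.
By Lemma~\ref{lem_same}, we have $|\gamma(u,v) - \gamma_h(u,v)| \leq \mu(C_1 h^\alpha)$ for every pair of controls.
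The infima and suprema in \eqref{values} range over the same sets in both games, and both values of the approximating game equal $\widehat{\rho}_h$ by Lemma~\ref{lem_retarded}.
Hence
\[
 |\rho^- - \widehat{\rho}_h| \leq \mu(C_1 h^\alpha), \qquad |\rho^+ - \widehat{\rho}_h| \leq \mu(C_1 h^\alpha).
\]
Letting $h \downarrow 0$ gives $\rho^- = \rho^+$, and the first two assertions follow.

Given $\zeta > 0$, choose $h_* \in (0,h_0]$ and $\delta_0 > 0$ so that
\[
 \mu(C_1 h_*^\alpha) \leq \zeta/3, \qquad \mu\big(C_2 (\omega_{K_0}(\delta_0) + h_*^\alpha)^{1/2}\big) \leq \zeta/3.
\]
Put $\varepsilon_*(h) = \varepsilon_1(h,\zeta/3)$ and $\delta_*(\varepsilon,h) = \min\{\delta_0, \delta_1(\varepsilon,h,\zeta/3)\}$.
These choices do not depend on the position.
Under either procedure, \eqref{one_sided} and Lemma~\ref{lem_max} give $|\sigma(x) - \sigma(Xy)| \leq \zeta/3$.
Under $U$, the guide $y$ is generated by the law $\{P,\varepsilon,\Delta\}$ and some $q \in \mathcal{V}(t_*)$.
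Uniform optimality of $P$ and \eqref{rate} therefore yield
\[
 \sigma(x) \leq \sigma(Xy) + \zeta/3 \leq \widehat{\rho}_h + 2\zeta/3 \leq \rho + \zeta.
\]
Under $V$, the guide is generated by $\{Q,\varepsilon,\Delta\}$ and some $p \in \mathcal{U}(t_*)$, so
\[
 \sigma(x) \geq \sigma(Xy) - \zeta/3 \geq \widehat{\rho}_h - 2\zeta/3 \geq \rho - \zeta. \qedhere
\]
\end{proof}

\begin{remark}
If $\sigma$ is Lipschitz on $D(K_0)$, then \eqref{rate} gives the rate $O(h^\alpha)$.
This order cannot be improved in general.
Take $n = 1$, $f \equiv 1$, $t_* = 0$, $w_0 = 0$, and $\sigma(x) = \max_t |x(t) - t^\alpha/\Gamma(\alpha + 1)|$.
Then $\rho = 0$.
For $h \leq \vartheta$, we have $(Xy)(h) = h^\alpha$, and so $\widehat{\rho}_h \geq (1/\Gamma(\alpha + 1) - 1) h^\alpha > 0$.
\end{remark}

\section{Conclusion}
\label{sec_concl}

We have reproved the theorem of \cite{G20} under its original assumptions and for its original control procedures.
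Once both systems are written in the form \eqref{volterra}, the passage from the classical retarded game to the fractional one takes two estimates.
A Gronwall bound for equal controls gives the existence of the value and the convergence of the approximations.
A bound at one maximum point gives the optimality of the procedures with a guide.
Neither requires fractional derivatives of Lyapunov functions or Hamilton--Jacobi theory.

\end{document}
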